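# Thompson Sampling Needs Three Virtual Helping Agents for Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In Thompson sampling with virtual helping agents, introduced by Pant, Hegde and Srinivas, a combiner turns $N$ posterior samples of each arm into a score, and the arm with the highest score is played. We determine the best worst-case regret that any combiner can achieve, for every $N$ and up to absolute constants. With Gaussian posteriors, $K$ arms, rewards in $[0,1]$ and horizon $T\ge K\ln K$, it has order $\sqrt{KT\ln K}$ for $N\le2$, order $\sqrt{KT\ln\ln K}$ for $N=3$, and order $\sqrt{KT}$ for $N\ge4$. Three helping agents are therefore necessary and sufficient for minimax optimality. The lower bounds hold for all measurable combiners, even those tuned to $K$ and $T$. The upper bounds for $N\ge3$ come from an explicit combiner that does not use the horizon and also has logarithmic regret on every instance.

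## Impact Statement

Thompson sampling is attractive partly because its decisions require only samples from the posterior. Its known minimax optimal variants give up this property and read the empirical means directly. We show that samples alone suffice for Gaussian posteriors, and we find how many a combiner needs. We also show that averages, maxima and quantiles of a fixed number of samples cannot reach the optimal rate.

## I. Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly plays one of $K$ arms with unknown reward distributions. Her regret is the reward lost by not always playing the best arm. Over $T\ge K$ rounds, every policy has worst-case regret $\Omega(\sqrt{KT})$ [4], [5], and the confidence bound policy MOSS attains this order [6].

Thompson sampling (TS) [2] draws one posterior sample per arm and plays the arm with the largest sample. Agrawal and Goyal [3] proved that its worst-case regret with Gaussian priors has order $\sqrt{KT\ln K}$. Kim and Tewari [7] extended their upper and lower bounds to other centered perturbations under tail conditions. The factor $\sqrt{\ln K}$ was removed by MOTS [8], which clips the sample at a confidence bound, and by ExpTS$^+$ [9] and $\epsilon$-TS [10], which usually replace the sample by the empirical mean. All three use statistics other than the samples. Recently, Gore and Kalyanakrishnan [11] studied different restrictions on an index: when it may be recomputed and how many random bits it may use.

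Pant, Hegde and Srinivas [1] proposed *Thompson sampling with virtual helping agents* (TS-VHA). There, $N-1$ helpers draw additional samples, and a combiner $f:\mathbb R^N\to\mathbb R$ produces each arm's score. They analyzed two linear combiners, $\mathsf{C1}$ (the average) and $\mathsf{C2}$, which rescale the sampling variance. Sharp asymptotics for such rescaling in two-armed Gaussian bandits appear in [12]. The authors of [1] also suggested designing more elaborate combiners, including neural networks.

In this paper, we determine how far any such design can improve the worst-case regret.

| Helping agents | Samples per arm | Regret of the best combiner, capped at $T$ |
|---|---|---|
| 0 or 1 | $N\le2$ | $\Theta(\sqrt{KT\ln K})$ |
| 2 | $N=3$ | $\Theta(\sqrt{KT\ln\ln K})$ |
| 3 or more | $N\ge4$ | $\Theta(\sqrt{KT})$ |

The upper bound in the first row and the lower bound in the last row are known [3], [4]. To our knowledge, the other four bounds are new. Unlike those of [3] and [7], our lower bounds assume nothing about the form or the tails of the score.

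Section II fixes the model and Section III presents the new combiner. Section IV states and proves the regret bounds, and Section V concludes. The appendices contain the supporting estimates.

## II. The Stochastic Multi-armed Bandit Problem

Arm $i\in\{1,\dots,K\}$ has i.i.d. rewards $r_{i,1},r_{i,2},\ldots\in[0,1]$ with mean $\mu_i$, independent of those of the other arms. Its $s$th play yields $r_{i,s}$. We label an optimal arm $1$ and put $\Delta_i=\mu_1-\mu_i$. If $i(t)$ is the arm played in round $t$, the expected regret is

$$\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\Delta_{i(t)} .$$

Let $k_i(t)$ be the number of plays of arm $i$ before round $t$, and let $\mathcal F_{t-1}$ be the history before that round. Following [1] and [3], define

$$n_i(t)=k_i(t)+1,\qquad \hat\mu_{i,n}=\frac1n\sum_{s<n}r_{i,s},\qquad \hat\mu_i(t)=\hat\mu_{i,n_i(t)} .$$

The posterior of arm $i$ is $\mathcal N(\hat\mu_i(t),1/n_i(t))$. The $n$th play of arm $i$ takes place when $n_i(t)=n$.

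Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$, and $\mathbf 1$ is the all-ones vector.

### A. TS-VHA using Gaussian Priors

A *combiner* is any Borel function $f:\mathbb R^N\to\mathbb R$. It may depend on $K$ and $T$. As in Algorithms 2 and 3 of [1], the same function is used for all arms and rounds.

> **Algorithm 1 (TS-VHA [1]).** In each round $t$:
>
> **Sample:** For each arm, draw an independent $G_i(t)\sim\mathcal N(0,I_N)$ and set $X_i(t)=\hat\mu_i(t)\mathbf 1+G_i(t)/\sqrt{n_i(t)}$.
>
> **Combine:** Set $\theta_i(t)=f(X_i(t))$.
>
> **Select action:** Play an arm maximizing $\theta_i(t)$, breaking ties uniformly at random.
>
> **Update distribution:** Update the posterior of the played arm.

The rule $\mathsf{C3}$ of [1] also reads $t$ and the empirical means, so it is not a combiner in this sense.

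### B. The Best Achievable Regret

We study

$$\mathcal R_N(K,T)=\inf_f\ \sup_{\text{instances}}\ \mathbb E[R(T)].$$

This is nonincreasing in $N$, since a combiner can ignore samples. We use two published results, both valid for $T\ge K\ge2$.

**Fact 1** ([4]; [5, Section 3.3]). *Every policy has $\mathbb E[R(T)]\ge c\sqrt{KT}$ on some Bernoulli instance.*

**Fact 2** ([3]). *With $N=1$ and $f(x)=x$, every instance has $\mathbb E[R(T)]\le C\sqrt{KT\ln K}$.*

## III. Combining the Mean and the Spread

### A. Combiner $\mathsf{C4}$: Penalizing Disagreement

Let $\bar x$ be the average of the coordinates of $x\in\mathbb R^N$. For $N\in\{3,4\}$, combiner $\mathsf{C4}$ is

$$f(x)=\bar x-\lambda\,\|x-\bar x\mathbf 1\|_2,\qquad
\lambda=\begin{cases}\sqrt K/\ln K,&N=3,\\ K^{1/3},&N=4.\end{cases}\tag{1}$$

In both cases $\lambda\ge1$. An arm scores well only when its agents nearly agree.

Put $d=N-1$. Under $\mathsf{C4}$,

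$$\theta_i(t)=\hat\mu_i(t)+\frac{W_i(t)}{\sqrt{n_i(t)}},\tag{2}$$

where the variables $W_i(t)=f(G_i(t))$ are i.i.d. copies of $W=Z/\sqrt N-\lambda\chi$. Here $Z$ is standard normal, and $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^d$.

The perturbation $W$ is positive with probability of order $\lambda^{-d}$, which is $1/K$ when $N=4$. The idea of being optimistic with probability about $1/K$ comes from [9] and [10]. Those algorithms otherwise fall back on the empirical mean, which a combiner cannot see.

### B. The Role of the Number of Agents

The following heuristic is not used in the proofs. Suppose the best arm leads by about $1/\sqrt m$, the other arms have about $m$ plays each, and the best arm has $n\gg m$ plays. The combiner does not know the best mean. It can therefore recognize the best arm only by how close its samples are to one another, which is a condition in $d$ dimensions. The best arm is then played at a rate of about $(n/m)^{d/2}/K$, and it takes over after about

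$$Km\int_1^K y^{-d/2}\,dy$$

rounds. The integral has order $\sqrt K$, $\ln K$ and $1$ for $N=2,3,4$. Playing every arm $L$ times as often improves the rate by a factor $e^{O(L)}$. So $L$ must be comparable to the logarithm of the integral, and the regret is $\sqrt{KTL}$.

The same kind of summability condition governs monopoly in reinforced urns, by Rubin's theorem [13].

## IV. Regret Analysis

Define

$$\ell_1(K)=\ell_2(K)=\ln K,\qquad \ell_3(K)=\ln\ln(8K),\qquad \ell_N(K)=1\quad(N\ge4).$$

**Theorem 1.** *For all $N\ge1$ and $T\ge K\ge2$,*

$$c\min\Big\{T,\sqrt{KT\ell_N(K)}\Big\}\le\mathcal R_N(K,T)\le C\min\Big\{T,\sqrt{KT\ell_N(K)}\Big\}.$$

This follows from Facts 1 and 2, the bound $R(T)\le T$, monotonicity in $N$, and the next two theorems.

**Theorem 2.** *Let $N\in\{2,3\}$ and $T\ge K\ge2$. For every combiner there is a Bernoulli instance with*

$$\mathbb E[R(T)]\ge c\min\Big\{T,\sqrt{KT\ell_N(K)}\Big\}.$$

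**Theorem 3.** *Let $N\in\{3,4\}$. On every instance and for all $T\ge K\ge2$, TS-VHA with combiner $\mathsf{C4}$ satisfies*

$$\mathbb E[R(T)]\le C\sqrt{KT\ell_N(K)}.\tag{3}$$

*On every fixed instance it also satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\le\sum_{i:\Delta_i>0}\frac{2}{N\Delta_i}.\tag{4}$$

For $N=4$, the coefficient $1/2$ in (4) cannot be lowered by any policy. This follows from the Lai–Robbins bound [14] for Bernoulli means near $1/2$.

Under $\mathsf{C4}$, raising one sample can lower the score. This is unavoidable when $N$ is bounded.

**Proposition 1.** *Let $f:\mathbb R^N\to\mathbb R$ be nondecreasing in each coordinate, and let $T\ge K\ge2$. Then some instance has*

$$\mathbb E[R(T)]\ge c\min\Big\{T,\sqrt{KT(\ln K)/N}\Big\}.$$

Thus $\mathsf{C1}$ and the order statistics cannot be minimax optimal with $o(\ln K)$ agents. The proof is in Appendix C.

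### A. Proof of Theorem 2

By Fact 1, we may assume that $K$ exceeds a large absolute constant. Every use of "large $K$" below is uniform in $T$ and $f$. With $d=N-1$, set

$$H=\int_{2\sqrt K}^{K/2}y^{-d/2}dy,\qquad L=\frac{\ln H}{440},\qquad m=\Big\lceil\frac T{LK}\Big\rceil,\qquad\Delta=\frac1{20\sqrt m}.$$

We have $H\sim\sqrt{2K}$ for $N=2$ and $H=\ln(\sqrt K/4)$ for $N=3$. For large $K$, therefore, $L\ge2$ and $L\ge c\,\ell_N(K)$. Considering $m=1$ and $m\ge2$ separately gives

$$m\le\max\{1,2T/(LK)\},\qquad mK\le T\le LmK.\tag{5}$$

Arms $2,\dots,K$ are Bernoulli with mean $1/2$. Arm 1 is Bernoulli with a mean $\mu_1$ drawn uniformly from $[\frac12+\Delta,\frac12+2\Delta]$. Probabilities in this subsection include that draw. It suffices to bound the regret averaged over $\mu_1$.

**Definition 1.** Round $t$ is *crowded* if at least $K/16$ arms $i\ge2$ satisfy

$$m\le n_i(t)\le9Lm\qquad\text{and}\qquad|\hat\mu_i(t)-\tfrac12|\le3/\sqrt m.\tag{6}$$

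**Lemma 1.** *With probability at least $3/8$, every round $t\le T$ with $n_1(t)>m$ is crowded.*

*Proof.* Call an arm *early* if it receives its $m$th play within $T$ rounds and is among the first $\lceil K/4\rceil$ arms to do so. If $\mu_1$ were $1/2$, symmetry would make arm 1 early with probability at most $\lceil K/4\rceil/K\le1/3$.

We change measure as in [4]. Whether arm 1 is early depends on its rewards only through the first $m-1$ of them. Each has Kullback–Leibler divergence at most $4(\mu_1-\frac12)^2\le16\Delta^2$ from a fair coin. By Pinsker's inequality, the probability changes by at most $\sqrt{8m\Delta^2}<1/6$. So arm 1 is early with probability at most $1/2$.

Call an arm $i\ge2$ *regular* if

$$\Big|\sum_{s<n}(r_{i,s}-\tfrac12)\Big|<\sqrt m+\frac n{\sqrt m}\qquad\text{for all }n.$$

A regular arm has $|\hat\mu_{i,n}-\frac12|\le3/\sqrt m$ for all $n\ge m$. By Inequality 1 in Appendix A, an arm is irregular with probability at most $2e^{-8}$. Hence more than $K/16$ arms are irregular with probability at most $32e^{-8}<1/8$.

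Suppose that arm 1 is not early and at most $K/16$ arms are irregular. Whenever $n_1(t)>m$, at least $K/4$ other arms have been played at least $m$ times. By (5), at most $K/8$ arms are played more than $8Lm$ times. At least $K/4-K/8-K/16=K/16$ arms therefore satisfy (6). ∎

The next lemma limits what any combiner can do in a crowded round. Put

$$a_n=(n/m)^{d/2},\qquad\Gamma=321\sqrt H.$$

**Lemma 2.** *There are nonnegative random variables $q_n$, each a deterministic function of $\hat\mu_{1,n}$, with the following properties.*

1. *In every crowded round, $\Pr(i(t)=1\mid\mathcal F_{t-1})\le q_{n_1(t)}$.*
2. *For every $n\ge m\sqrt K$, $\mathbb E[q_n]\le\Gamma a_n/K$.*

*Proof.* Let $\mathcal B=[\frac12-m^{-1/2},\frac12+m^{-1/2}]^N$. If arm $i$ satisfies (6), the conditional density of $X_i(t)$ on $\mathcal B$ is at least

$$\Big(\frac m{2\pi}\Big)^{N/2}\exp\Big(-\frac{9Lm}2\cdot\frac{16N}m\Big)\ge m^{N/2}e^{-220L}=\frac{m^{N/2}}{\sqrt H}=:\rho.$$

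Realize the tie-breaking by independent uniform variables $U_i(t)\in[0,1]$, and compare the pairs $(\theta_i(t),U_i(t))$ lexicographically. For $(x,u)\in\mathcal B\times[0,1]$, define

$$V(x,u)=\operatorname{vol}\{y\in\mathcal B:f(y)>f(x)\}+(1-u)\operatorname{vol}\{y\in\mathcal B:f(y)=f(x)\}.$$

If arm 1 draws $(x,u)$, each arm satisfying (6) beats it with probability at least $\rho V(x,u)$, independently of the others. In a crowded round, given $X_1(t)=x$, arm 1 is therefore played with probability at most

$$h(x)=\begin{cases}\displaystyle\int_0^1e^{-\rho KV(x,u)/16}\,du,&x\in\mathcal B,\\[1mm] 1,&x\notin\mathcal B.\end{cases}$$

The function $h$ does not depend on $t$, on the history or on $\mu_1$. If $(x,u)$ is uniform on $\mathcal B\times[0,1]$, then $V(x,u)$ is uniform on $[0,\operatorname{vol}\mathcal B]$, by the randomized probability integral transform. Consequently,

$$\int_{\mathcal B}h(x)\,dx=\int_0^{\operatorname{vol}\mathcal B}e^{-\rho Kv/16}dv\le\frac{16}{\rho K}.\tag{7}$$

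Let $\xi_n=\hat\mu_{1,n}\mathbf 1+G/\sqrt n$ with an independent $G\sim\mathcal N(0,I_N)$. Define $q_n=\mathbb E[h(\xi_n)\mid\hat\mu_{1,n}]$. This gives the first property.

For the second, averaging over $\mu_1$ shows that, for $0\le s\le n-1$,

$$\Pr\Big(\hat\mu_{1,n}=\frac sn\Big)\le\frac1\Delta\int_0^1\binom{n-1}sp^s(1-p)^{n-1-s}dp=\frac1{n\Delta}.$$

Keeping only the first coordinate in the Gaussian exponent, we bound the unconditional density of $\xi_n$ at any $x$ by

$$\frac1{n\Delta}\Big(\frac n{2\pi}\Big)^{N/2}\sum_{s\in\mathbb Z}e^{-(s-nx_1)^2/(2n)}
\le\frac{1+\sqrt{2\pi n}}{n\Delta}\Big(\frac n{2\pi}\Big)^{N/2}\le\frac{n^{d/2}}\Delta.\tag{8}$$

Now let $n\ge m\sqrt K$. Given $\mu_1$, each coordinate of $\xi_n$ is sub-Gaussian with variance proxy $5/(4n)$. Its mean is within $2\Delta+1/n\le1/(2\sqrt m)$ of $1/2$. For large $K$, this gives

$$\Pr(\xi_n\notin\mathcal B)\le6e^{-n/(10m)}\le1/K.$$

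Combining this with (7) and (8),

$$\mathbb E[q_n]\le\frac{16\,n^{d/2}}{\rho K\Delta}+\frac1K=\frac{320\sqrt H\,a_n+1}K\le\frac{\Gamma a_n}K.\qquad∎$$

**Lemma 3.** *With probability at least $1/8$, arm 1 is played fewer than $mK/2$ times.*

*Proof.* Let $I$ be the set of integers in $[m\sqrt K,mK/2]$, and give $n\in I$ the weight $1/a_n$. Comparison with an integral shows that the total weight is at least $mH$.

Call $n\in I$ *slow* if $q_n\le16\Gamma a_n/K$. By Lemma 2 and Markov's inequality, each $n\in I$ fails to be slow with probability at most $1/16$. Consider three events:

- $E_1$: the event of Lemma 1;
- $E_2$: the slow integers carry at least half of the total weight;
- $E_3$: arm 1 is played at least $mK/2$ times.

Markov's inequality, applied to the weight of the integers that are not slow, gives $\Pr(E_2)\ge7/8$. Define

$$J=\sum_{t=1}^T\frac{\mathbb I\{t\text{ is crowded},\ n_1(t)\in I\text{ is slow},\ i(t)=1\}}{a_{n_1(t)}}.$$

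The first two conditions in the indicator are $\mathcal F_{t-1}$-measurable. Lemma 2 and (5) therefore give

$$\mathbb E[J]\le16\Gamma T/K\le16\Gamma Lm.$$

On $E_1\cap E_3$, the $n$th play of arm 1 occurs in a crowded round for every $n\in I$. Thus $J\ge mH/2$ on $E_1\cap E_2\cap E_3$. For large $K$,

$$\Pr(E_1\cap E_2\cap E_3)\le\frac{32\Gamma L}H\le\frac{C\ln H}{\sqrt H}\le\frac18.$$

Since $\Pr(E_1\cap E_2)\ge1/4$, the event $E_3$ fails with probability at least $1/8$. ∎

On the event of Lemma 3, at least $T/2$ plays are suboptimal, by (5). Each costs at least $\Delta$. Hence

$$\mathbb E[R(T)]\ge\frac{\Delta T}{16}\ge\frac1{320}\min\Big\{T,\sqrt{KTL/2}\Big\},$$

which proves Theorem 2. ∎

### B. Proof of Theorem 3

**Definition 2.** Let $Q(w)=\Pr(W>w)$ and $\psi(w)=1/Q(w)-1$. The function $\psi$ is finite and nondecreasing.

**Definition 3.** Let $\theta^*(t)=\max_i\theta_i(t)$. For $x>0$, let $\Lambda(x)$ be the number of rounds $t\le T$ with $\theta^*(t)\le\mu_1-x$.

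For $w\ge0$, Inequality 2 gives

$$Q(w)\le\lambda^{-d}\,\mathbb E\big(Z/\sqrt N-w\big)_+^d\le\lambda^{-d}e^{-Nw^2/2}\,\mathbb E\big(Z/\sqrt N\big)_+^d\le\lambda^{-d}e^{-Nw^2/2}.\tag{9}$$

The middle step uses $(y+w)^2\ge y^2+w^2$ for $y\ge0$ in the Gaussian density.

We split the regret into three terms:

$$\mathbb E[R(T)]=\underbrace{\mathbb E\sum_{t=1}^T\big(\mu_1-\theta^*(t)\big)}_{\text{(A)}}+\underbrace{\mathbb E\sum_{t=1}^T\big(\theta^*(t)-\hat\mu_{i(t)}(t)\big)}_{\text{(B)}}+\underbrace{\mathbb E\sum_{t=1}^T\big(\hat\mu_{i(t)}(t)-\mu_{i(t)}\big)}_{\text{(C)}}.$$

Put $x_0=\sqrt{K/T}$.

### C. Term (A)

This term measures the cost of the large penalty in (1).

**Lemma 4.** *For every $x>0$,*

$$\mathbb E[\Lambda(x)]\le C\,T^{1/4}K^{3/4}x^{-3/2}.$$

*Moreover, $\sup_T\mathbb E[\Lambda(x)]<\infty$ for each fixed instance and each $x>0$.*

*Proof.* See Appendix B. ∎

Integrating over $x$ gives

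$$\text{(A)}\le\int_0^\infty\mathbb E[\Lambda(x)]\,dx\le Tx_0+CT^{1/4}K^{3/4}x_0^{-1/2}\le C\sqrt{KT}.\tag{10}$$

### D. Term (B)

**Lemma 5.** *With $\kappa=\ln_+(K/\lambda^d)$, we have $\mathrm{(B)}\le(2\sqrt\kappa+4)\sqrt{KT}$.*

*Proof.* Let $w_n=\sqrt{\kappa+\ln_+(T/(Kn))}$. By (2),

$$\theta^*(t)-\hat\mu_{i(t)}(t)\le\frac{w_{n_{i(t)}(t)}}{\sqrt{n_{i(t)}(t)}}+\sum_{i=1}^K\frac{(W_i(t)-w_{n_i(t)})_+}{\sqrt{n_i(t)}}.\tag{11}$$

Integrating (9) yields

$$\mathbb E(W-w_n)_+\le\lambda^{-d}e^{-w_n^2}\le\frac1K\min\Big\{1,\frac{Kn}T\Big\}\le\sqrt{\frac n{KT}}.$$

Since $W_i(t)$ is independent of $n_i(t)$, the sum in (11) contributes at most $\sqrt{KT}$ in expectation over all rounds.

For the first term in (11), the Cauchy–Schwarz inequality gives

$$\sum_{t=1}^T n_{i(t)}(t)^{-1/2}\le2\sum_{i=1}^K\sqrt{k_i(T+1)}\le2\sqrt{KT}.$$

Its total over all rounds is therefore at most

$$2\sqrt{\kappa KT}+K\int_0^{T/K}\sqrt{\frac{\ln(T/(Ky))}y}\,dy=\big(2\sqrt\kappa+\sqrt{2\pi}\big)\sqrt{KT}.\qquad∎$$

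### E. Term (C)

**Lemma 6.** $\mathrm{(C)}\le\frac32\sqrt{KT}$.

*Proof.* By Inequality 1, $\Pr(\hat\mu_{i,n}-\mu_i>y)\le e^{-2ny^2}$ for $y>0$. Thus

$$\sum_{n\ge1}\Pr(\hat\mu_{i,n}-\mu_i>y)\le\frac1{2y^2}.\tag{12}$$

Each pair $(i,n)$ corresponds to at most one play, so

$$\text{(C)}\le Tx_0+\sum_{i,n}\mathbb E(\hat\mu_{i,n}-\mu_i-x_0)_+\le Tx_0+K\int_{x_0}^\infty\frac{dy}{2y^2}=\frac32\sqrt{KT}.\qquad∎$$

We have $\kappa=0$ for $N=4$ and $\kappa=2\ln_+(\ln K)$ for $N=3$. Hence (10) and Lemmas 5 and 6 prove (3).

### F. The Logarithmic Bound

Fix an arm $i$ with $\Delta_i>0$ and take $0<x<\Delta_i/2$. Put

$$n_0=\frac{2\ln T}{N(\Delta_i-2x)^2}.$$

By (2), whenever arm $i$ is played, at least one of the following holds:

$$\theta^*(t)\le\mu_1-x,\qquad\hat\mu_i(t)>\mu_i+x,\qquad n_i(t)\le n_0,\qquad W_i(t)>\sqrt{(2\ln T)/N}.$$

By (9), the last event has probability at most $1/T$ in each round. Using (12) for the second event,

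$$\mathbb E[k_i(T+1)]\le\mathbb E[\Lambda(x)]+\frac1{2x^2}+n_0+1.$$

The first term is bounded in $T$ by Lemma 4. Divide by $\ln T$, let $T\to\infty$, and then let $x\to0$. Multiplying by $\Delta_i$ and summing over $i$ gives (4). This completes the proof of Theorem 3. ∎

## V. Conclusion

We have found the best worst-case regret of TS-VHA with Gaussian posteriors for every number of agents. One helper cannot improve on the order attained by TS. Two helpers reduce the excess factor from $\sqrt{\ln K}$ to exactly $\sqrt{\ln\ln K}$, and three remove it.

We have not optimized the constants, and we make no empirical claim for $\mathsf{C4}$ at moderate $K$. We leave open whether the same thresholds hold for Beta posteriors, for combiners that change from round to round, or for rules that process the samples of all arms jointly.

## Appendix A: Inequalities Used in the Analysis

**Inequality 1** (Hoeffding's bound and its line-crossing form; see [15]). Let $r_1,r_2,\ldots\in[0,1]$ be i.i.d. with mean $\mu$, and let $D_n=\sum_{s<n}(\mu-r_s)$. For $y,a,b>0$,

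$$\Pr(D_n\ge y\sqrt n)\le e^{-2y^2},\qquad\Pr(\exists n\ge1:\ D_n\ge a+bn)\le e^{-8ab}.$$

The same bounds hold for $-D_n$. The second bound follows from Ville's inequality for the supermartingale $\exp(8bD_n-8b^2(n-1))$.

For $M\le n\le2M$, concavity gives $\sqrt n\ge(2-\sqrt2)\sqrt M+(\sqrt2-1)n/\sqrt M$. Since $8(2-\sqrt2)(\sqrt2-1)>1.9$, it follows that

$$\Pr\Big(\max_{M\le n<2M}D_n/\sqrt n\ge y\Big)\le e^{-1.9y^2}.\tag{13}$$

**Inequality 2.** If $\chi$ is the norm of a standard Gaussian vector in dimension $d\in\{2,3\}$, then for $y>0$,

$$c\min\{1,y\}^d\le\Pr(\chi<y)\le y^d.$$

Indeed, the Gaussian density is at most $(2\pi)^{-d/2}$ and is bounded below on the unit ball. A ball of radius $y$ has volume between $y^d$ and $(2y)^d$.

**Inequality 3.** For a standard normal $Z$ and $z\ge0$,

$$e^{-z^2-2}\le\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}\le\Pr(Z>z)\le e^{-z^2/2}.$$

## Appendix B: Proof of Lemma 4

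**Step 1: bounds on $\psi$.** Let $w\ge0$. The events $\{\chi<1/\lambda\}$ and $\{w+1<Z/\sqrt N<w+2\}$ are independent and together imply $W>w$. As $N\le4$, Inequality 2 gives

$$\psi(w)\le C\lambda^de^{2(w+2)^2}.\tag{14}$$

For $v>0$, define

$$g(v)=\begin{cases}\lambda^d,&v\le1,\\(\lambda/v)^d,&1\le v\le\lambda,\\(\lambda/v)^4,&v\ge\lambda.\end{cases}$$

We have

$$Q(-v)\ge\tfrac12\Pr(\chi<v/\lambda)\ge c\min\{1,v/\lambda\}^d,\qquad1-Q(-v)\le\frac{\mathbb E[W^4]}{v^4}\le C(\lambda/v)^4.$$

Together with $\psi(-v)\le\psi(0)\le C\lambda^d$, these bounds give

$$\psi(-v)\le Cg(v).\tag{15}$$

We claim that, for all $w\ge0$ and $v>0$,

$$\psi(w-v)\le Ce^{7w^2/3}g(v).\tag{16}$$

If $v\ge2w$, this follows from $\psi(w-v)\le\psi(-v/2)$, (15) and $g(v/2)\le16g(v)$. If $v<2w$, then $g(v)\ge\lambda^d(1+2w)^{-4}$, so (14) gives

$$\psi(w-v)\le\psi(w)\le C(1+2w)^4e^{2(w+2)^2}g(v)\le Ce^{7w^2/3}g(v).$$

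**Step 2: charging rounds to plays of arm 1.** This step is the comparison argument of Agrawal and Goyal [3]. Condition on the entire reward array $\mathbf r=(r_{i,s})$ and on $\mathcal F_{t-1}$. Let $p$ be the probability that $\theta_1(t)>\mu_1-x$, and let $p'$ be the probability that all other scores are at most $\mu_1-x$.

Round $t$ is counted by $\Lambda(x)$ with probability $(1-p)p'$. Arm 1 is played with probability at least $pp'$. The first probability is thus at most $(1-p)/p$ times the second. Arm 1 is played at most once at each value of $n_1(t)$, so

$$\mathbb E[\Lambda(x)\mid\mathbf r]\le\sum_{n\ge1}\psi\big(\sqrt n(\mu_1-x-\hat\mu_{1,n})\big)\le\sum_{n\ge1}\psi(Y_n-x\sqrt n).\tag{17}$$

Here $D_n=\sum_{s<n}(\mu_1-r_{1,s})$ and $Y_n=1+(D_n)_+/\sqrt n$. The second inequality uses $\mu_1-\hat\mu_{1,n}=(D_n+\mu_1)/n$.

**Step 3: the finite-time bound.** For $j\ge0$, put $v_j=x2^{j/2}$ and $Y_j^*=\max_{2^j\le n<2^{j+1}}Y_n$. By (16), the terms of the last sum in (17) with $2^j\le n<2^{j+1}$ add up to at most

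$$S_j=Cx^{-2}\,v_j^2g(v_j)\,e^{7(Y_j^*)^2/3}.$$

Since also $\Lambda(x)\le T$,

$$\mathbb E[\Lambda(x)\mid\mathbf r]\le\min\Big\{T,\sum_jS_j\Big\}\le T^{1/4}\sum_jS_j^{3/4}.$$

By (13) and $7/4<1.9$, we have $\mathbb E\,e^{7(Y_j^*)^2/4}\le C$ for all $j$. Hence

$$\mathbb E[\Lambda(x)]\le CT^{1/4}x^{-3/2}\sum_{j\ge0}\big(v_j^2g(v_j)\big)^{3/4}.\tag{18}$$

The $v_j$ form a geometric sequence with ratio $\sqrt2$.

- For $N=4$, we have $v^2g(v)\le\lambda^3\min\{v^2,1/v\}$. The sum in (18) is at most $C\lambda^{9/4}=CK^{3/4}$.
- For $N=3$, we have $v^2g(v)=\lambda^2\min\{v^2,1,(\lambda/v)^2\}$. The sum is at most $C\lambda^{3/2}(1+\ln\lambda)$. This is at most $CK^{3/4}$ because $\lambda=\sqrt K/\ln K$.

This proves the first assertion.

**Step 4: boundedness in $T$.** We show that the last series in (17) has finite expectation. Each term is bounded, since $Y_n\le1+\sqrt n$. It therefore suffices to consider those $n$ for which $v=x\sqrt n\ge\max\{10,2\lambda\}$. Put $a=v/2-4\ge1$.

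On $\{Y_n\le v/2\}$, (15) bounds the term by $C(\lambda/v)^4$. For an integer $l\ge0$, the event $\{v/2+l<Y_n\le v/2+l+1\}$ has probability at most $e^{-2(a+l+3)^2}$ by Inequality 1. On that event, (14) bounds the term by $\psi(l+1)\le C\lambda^de^{2(l+3)^2}$. Therefore

$$\mathbb E\,\psi(Y_n-v)\le C(\lambda/v)^4+C\lambda^de^{-2a^2}\sum_{l\ge0}e^{-4l}.$$

With $v=x\sqrt n$, the right side is summable over $n$. ∎

## Appendix C: Proof of Proposition 1

We adapt the deterministic instance of [3]. Put $L=(\ln K)/(28N)$. If $L<1$, Fact 1 suffices. Otherwise $K\ge e^{28}$ and $N\le\ln K$. Let arm 1 always pay $\Delta=\min\{1,\sqrt{KL/T}\}$, and let all other arms pay $0$. Note that $T\Delta^2\ge K$.

At most $K/2$ arms receive more than $2T/K$ plays. In every round, therefore, at least $K/4$ suboptimal arms have $n_i(t)\le3T/K$. By Inequality 3, each of these has all $N$ samples above $2\Delta$ with conditional probability at least

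$$\Pr\big(Z>\sqrt{12L}\big)^N\ge e^{-14LN}=K^{-1/2}.$$

At least one of them does so with probability at least $1-e^{-\sqrt K/4}\ge3/4$.

If $n_1(t)>T/8$, some sample of arm 1 exceeds $2\Delta$ with probability at most $Ne^{-T\Delta^2/16}\le1/4$. By monotonicity of $f$, another arm then scores at least as high as arm 1 with probability at least $1/2$. Allowing for ties, arm 1 is played in such a round with probability at most $3/4$.

The expected number of plays of arm 1 is thus at most $T/8+3T/4$. Hence $\mathbb E[R(T)]\ge\Delta T/8$, which is the claimed bound. ∎
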